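# A COUNTING PROOF OF CLASS RECOVERY FROM INCOMPLETELY REVEALED SAME-CLASS RELATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the population recovery theorem for PRIME, a method that learns a $K$-class classifier from revealed same-class pairs and a class prior. The theorem states that, under realizability, the objective is minimized only by relabelings of the true classifier. The existing proof identifies the entire pairwise relation and then reconstructs the classifier, using the equality cases of the Gibbs and Cauchy–Schwarz inequalities. We show that neither equality case is needed. The excess risk bounds the overlap between predictions on different classes. When this overlap vanishes, the $K$ classes occupy disjoint nonempty sets of the $K$ output coordinates, so each class occupies exactly one. This proves the theorem with its original hypotheses and all of its conclusions. The approach also extends to pair-dependent reveal probabilities and approximate minimizers.

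## 1 Introduction

We consider the recovery of a multi-class classifier when the supervision consists of the class proportions and a random subset of the same-class pairs. Anonymous (2027), hereafter *the source paper*, introduced the PRIME objective for this problem. Its main result, Theorem 2 there, states that a population minimizer reproduces the same-class relation, equals the true classifier up to a permutation, and incurs no prior penalty. The source paper's finite-sample bound is a separate result, which we do not treat.

The step that needs an argument is the passage from inner products of predictions to the predictions themselves. The source paper takes this step on same-class pairs. It shows that their similarity equals one, deduces that the two predictions are the same vertex of the simplex, and concludes that one vertex serves almost all of each class. It then uses different-class pairs and a count of coordinates to obtain a permutation.

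Our observation is that the final count can do all of this work if it is applied to the supports of the class-averaged predictions. Different classes cannot share a coordinate, and there are only as many coordinates as classes. This shows at once that predictions are one-hot, constant on each class, and distinct across classes. About same-class pairs we need only that their loss cannot fall below its value at similarity one.

The resulting proof consists of one lower bound on the risk and one application of the pigeonhole principle. It is given in full in Appendices A.1–A.3 and invokes no result from the source paper or the other works cited.

## 2 Related Work

**Identifiability from pairwise supervision.** Hsu et al. (2019) train a multi-class classifier with the inner-product likelihood that PRIME uses when the reveal rate is one. Nguyen et al. (2023) prove identifiability for that loss with soft memberships, under anchor or scattering conditions from nonnegative matrix factorization. Their similarities are assumed to stay away from zero and one, so their theorems do not contain the present one. The one-sided reveal model is a pairwise form of the positive-unlabeled model of Elkan & Noto (2008). The closest work is the source paper, to which the objective and the theorem are due. Its proof is the only earlier proof of the theorem that we know.

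**Nonnegativity and orthogonality.** Orthogonal nonnegative vectors have disjoint supports. This standard fact underlies the clustering interpretation of orthogonal nonnegative matrix factorization (Pompili et al., 2014). It also gives the folklore proof that a nonnegative orthogonal matrix is a permutation matrix, and our counting step is that argument. Passing to class means is likewise familiar from contrastive learning (Saunshi et al., 2019). Our contribution is to reduce the entire recovery theorem to this count.

**Pairwise error and classification error.** Meilă (2012) shows that the pair-counting and misclassification distances between partitions are locally equivalent. Bao et al. (2022) give an exact relation between the two errors for binary classifiers. Our supplementary bound in Section 4.3 is of the same kind. Its proof treats the rows of a stochastic matrix as independent throws of balls into bins, a device used, for example, by Aaronson & Nguyen (2014).

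## 3 Setting

We recall the model and objective of the source paper, keeping its notation.

### 3.1 Problem Formulation and Observation Model

Let $X,X'$ be independent with law $P_X$. Let $y:\mathcal X\to\{1,\dots,K\}$ be the measurable true labeling, with class probabilities $\pi_k=P(y(X)=k)$. A classifier is a measurable map $f:\mathcal X\to\Delta^{K-1}$ into the probability simplex, whose vertices are $e_1,\dots,e_K$. In particular, there are as many output coordinates as classes. Write

$$s^\star(x,x')=\mathbb I[y(x)=y(x')],\qquad g_f(x,x')=f(x)^\top f(x'),$$

and abbreviate $S=s^\star(X,X')$ and $G_f=g_f(X,X')$. For a reveal rate $\rho\in(0,1]$, the observed indicator $Z\in\{0,1\}$ satisfies

$$P(Z=1\mid X,X')=\rho S. \tag{1}$$

### 3.2 PRIME Objective

We use the conventions $0\log0=0$ and $0\cdot\infty=0$. The incomplete-similarity risk is

$$R^0_{\rm IS}(f)=\mathbb E\big[-Z\log(\rho G_f)-(1-Z)\log(1-\rho G_f)\big]\in[0,\infty].$$

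With $\mu_f=\mathbb E f(X)$ and $\lambda_\pi\ge0$, the full objective is

$$R_{\rm PRIME}(f)=R^0_{\rm IS}(f)+\lambda_\pi\,{\rm KL}_{\rm perm}(\pi\|\mu_f),\qquad {\rm KL}_{\rm perm}(\pi\|\mu)=\min_\sigma\sum_{k=1}^K\pi_k\log\frac{\pi_k}{\mu_{\sigma(k)}},$$

where $\sigma$ ranges over permutations. The penalty is nonnegative: by $-\log t\ge1-t$, each sum is at least $\sum_k(\pi_k-\mu_{\sigma(k)})=0$.

## 4 Theoretical Analysis

We first state the two ingredients and the theorem. We then compare the argument with the original one and record two extensions. The proofs appear in Appendix A in the same order.

### 4.1 Population Recovery

Define the *cross-class overlap* of a classifier by

$$C(f)=\mathbb E[(1-S)G_f]\ge0.$$

Let $R^\star$ be the value of the incomplete-similarity risk when $G_f$ is replaced by $S$. By (1), this is the finite number $P(S=1)\,[-\rho\log\rho-(1-\rho)\log(1-\rho)]$.

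**Proposition 1** (Risk controls overlap)**.** *Every classifier satisfies*

$$R^0_{\rm IS}(f)\ge R^\star+\rho\,C(f).$$

**Proposition 2** (Zero overlap identifies the classes)**.** *If all $\pi_k>0$ and $C(f)=0$, then $f(X)=e_{\sigma(y(X))}$ almost surely for some permutation $\sigma$.*

**Theorem 1** (Population recovery; Theorem 2 of the source paper)**.** *Let all $\pi_k>0$, and let $\mathcal F$ be a set of classifiers containing some $f_0$ with $G_{f_0}=S$ almost surely. Fix any $\rho\in(0,1]$ and $\lambda_\pi\ge0$. If $f^\star$ minimizes $R_{\rm PRIME}$ over $\mathcal F$, then for some permutation $\sigma$,*

$$f^\star(X)=e_{\sigma(y(X))}\ \text{ a.s.},\qquad G_{f^\star}=S\ \text{ a.s.},\qquad {\rm KL}_{\rm perm}(\pi\|\mu_{f^\star})=0.$$

Realizability makes the value $R^\star$ attainable. Proposition 1 then forces a minimizer to have zero overlap, and Proposition 2 identifies it.

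### 4.2 Comparison with the Original Proof

The original proof is already elementary. The simplification lies in the steps that are no longer needed, listed in Table 1.

Table 1: The two proofs. Section numbers refer to the appendix of the source paper.

| Task | Source paper | This paper |
|---|---|---|
| Bound the risk | Cross-entropy decomposition and Gibbs' inequality (B.4) | Two one-variable inequalities |
| Show $G_f=1$ within classes | Equality case of Gibbs' inequality (B.4) | Follows from the conclusion |
| Show predictions are one-hot | Equality cases of Cauchy–Schwarz and of $\lVert a\rVert_2\le1$ on the simplex (B.5) | Same count as below |
| Find one vertex per class | Passage from almost every pair to almost every point (B.5) | Same count as below |
| Obtain a permutation | Orthogonality of vertices and a count (B.5) | Orthogonality of class averages and a count |
| Include the prior | Zero penalty at recovery, then comparison of the minimizers of two objectives (B.8, B.9) | Zero penalty at recovery, then one chain of inequalities |

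### 4.3 Extensions

The following results are not used in the proof of Theorem 1. The first exploits the fact that our argument never requires the modeled reveal probability to equal the true one.

**Corollary 1** (Pair-dependent reveal probabilities)**.** *Theorem 1 remains true if the loss still uses the constant $\rho$ but (1) is replaced by*

$$P(Z=1\mid X,X')=\eta(X,X')\,S$$

*for a measurable function $\eta$ with values in $[\rho,1]$.*

Thus population recovery requires only a positive lower bound on the reveal probability of same-class pairs.

The second result needs no realizability assumption, so it also applies to softmax classifiers, whose outputs are never one-hot when $K\ge2$. Define

$${\rm err}(f)=\min_\sigma\mathbb E\big[1-f(X)_{\sigma(y(X))}\big].$$

**Proposition 3** (Approximate recovery)**.** *Assume (1) and $p=\min_k\pi_k>0$. If $R_{\rm PRIME}(f)\le R^\star+\varepsilon$ with $\varepsilon\le\rho p^2$, then*

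$${\rm err}(f)\le\frac{2\varepsilon}{\rho p}.$$

Near the value $R^\star$, the classification error is therefore at most linear in the excess risk.

## 5 Conclusion

Population recovery for PRIME follows from a count of output coordinates. Minimizing the objective removes all overlap between classes, which leaves one coordinate for each class. Recovery of the relation and agreement with the prior are then immediate.

## Reproducibility Statement

Section 3 and the statements in Section 4 contain all assumptions. Appendix A contains all proofs, none of which relies on computation.

## AI Use Statement

This paper, including its proofs, was written by an AI model. The proofs have not been checked in a proof assistant.

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* Averaging over $Z$ gives $R^0_{\rm IS}(f)=\mathbb E\,\ell_S(G_f)$ and $R^\star=\mathbb E\,\ell_S(S)$, where

$$\ell_0(g)=-\log(1-\rho g),\qquad \ell_1(g)=-\rho\log(\rho g)-(1-\rho)\log(1-\rho g).$$

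On $[0,1]$ we have $\ell_0(g)\ge\rho g$, with $\ell_0(0)=0$. We also have $\ell_1(g)\ge\ell_1(1)$, because

$$\ell_1'(g)=-\frac{\rho(1-g)}{g(1-\rho g)}<0\qquad(0<g<1).$$

Hence $\ell_S(G_f)\ge\ell_S(S)+\rho(1-S)G_f$. Take expectations. □

### A.2 Proof of Proposition 2

*Proof.* Let $v_k=\mathbb E\big[f(X)\,\mathbb I[y(X)=k]\big]$. Its entries are nonnegative and sum to $\pi_k>0$. Since $X$ and $X'$ are independent,

$$C(f)=\sum_{k\ne l}v_k^\top v_l. \tag{2}$$

If $C(f)=0$, the supports of $v_1,\dots,v_K$ are therefore $K$ disjoint nonempty subsets of $\{1,\dots,K\}$. They must be singletons $\{\sigma(k)\}$, with $\sigma$ a permutation.

For $r\ne\sigma(k)$, the nonnegative variable $f(X)_r\,\mathbb I[y(X)=k]$ has mean zero, so it vanishes almost surely. The entries of $f(X)$ sum to one, and thus $f(X)=e_{\sigma(y(X))}$ almost surely. □

### A.3 Proof of Theorem 1

*Proof.* Any $f$ with $C(f)=0$ satisfies all three conclusions. Indeed, Proposition 2 gives $f(X)=e_{\sigma(y(X))}$ almost surely. Hence $G_f=S$ almost surely, and $(\mu_f)_{\sigma(k)}=\pi_k$ for every $k$, which makes the penalty zero.

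This applies to $f_0$, since $C(f_0)=\mathbb E[(1-S)S]=0$. Thus $R_{\rm PRIME}(f_0)=R^\star$. By minimality and Proposition 1,

$$R^\star\ \ge\ R_{\rm PRIME}(f^\star)\ \ge\ R^0_{\rm IS}(f^\star)\ \ge\ R^\star+\rho\,C(f^\star).$$

Therefore $C(f^\star)=0$ as well. □

**Remark.** Proposition 1 of the source paper states relation recovery alone for minimizers of $R^0_{\rm IS}$, assuming only realizability. We did not need it, but it too follows from A.1. Since $\ell_0$ is strictly increasing and $\ell_1$ is strictly decreasing, $\ell_S(G_f)>\ell_S(S)$ whenever $G_f\ne S$. So $R^0_{\rm IS}(f)\le R^\star$ forces $G_f=S$ almost surely, for any class probabilities and any output dimension.

### A.4 Proof of Corollary 1

*Proof.* The function $\ell_0$ is unchanged. On a same-class pair with reveal probability $\eta\ge\rho$, the conditional loss becomes

$$\ell_1(g)=-\eta\log(\rho g)-(1-\eta)\log(1-\rho g),\qquad \ell_1'(g)=-\frac{\eta-\rho g}{g(1-\rho g)}<0\quad(0<g<1).$$

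If $\rho<1$, then $\ell_1(1)\le-\log\rho-\log(1-\rho)$. If $\rho=1$, then $\eta=1$ and $\ell_1(1)=0$. The new value $R^\star=\mathbb E\,\ell_S(S)$ is therefore finite, and A.1–A.3 apply with this value. □

### A.5 Proof of Proposition 3

*Proof.* Proposition 1 gives $C(f)\le\varepsilon/\rho\le p^2$. Put $m_k=v_k/\pi_k\in\Delta^{K-1}$ and draw independent coordinates $T_k\sim m_k$. Let $A$ be the event that they are all distinct, so that $k\mapsto T_k$ is a permutation. By the union bound and (2),

$$P(A^c)\le\sum_{k<l}m_k^\top m_l\le\frac{C(f)}{2p^2}\le\frac12.$$

Let $W=\sum_{k\ne l}(v_k)_{T_l}\ge0$. On $A$, the values $T_l$ with $l\ne k$ are exactly the coordinates other than $T_k$, so

$$W=\sum_k\big(\pi_k-(v_k)_{T_k}\big)\ge{\rm err}(f).$$

Consequently,

$$\tfrac12\,{\rm err}(f)\le\mathbb E W=\sum_{k\ne l}v_k^\top m_l\le\frac{C(f)}p\le\frac{\varepsilon}{\rho p}.\qquad\square$$
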